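# The Optimal Highest-Bidder-Lottery under Mean and Support Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers one good to $I\ge 2$ bidders. She knows only that their private, possibly correlated values lie in $[0,1]$ and that each has mean at least $\mu\in(0,1)$. Koçyiğit, Iyengar, Kuhn and Wiesemann found a mechanism that maximizes worst-case expected revenue among the truthful mechanisms serving only a highest bidder. They also proved that it is a 2-approximation among all truthful mechanisms. We give a short, self-contained proof of both statements. The revenue guarantee follows by writing their mechanism as a random posted price. Both upper bounds follow from one identity for a single buyer, applied to a distribution identified by Che. The proof needs no duality theory, virtual valuations or approximating densities. We also show that no constant smaller than 2 is valid for all $I$ and $\mu$.

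*Key words:* auction, mechanism design, distributionally robust optimization, posted prices, equal-revenue distribution

## 1. Introduction

In 1797 Goethe sold *Hermann und Dorothea* by depositing a sealed note with his asking price. The publisher would obtain the poem at that price if his own offer was at least as high (Moldovanu and Tietzel 1998). A buyer who faces a price that he cannot influence has no reason to misstate his value, even if the price is hidden or random. This old device turns out to be enough to analyze an auction for a seller who knows very little about demand.

Random prices are familiar in robust pricing with one buyer. Bergemann and Schlag (2008) use a price density proportional to $1/p$ to minimize regret. Carrasco et al. (2018) maximize worst-case revenue when moments of the value distribution are known.

Koçyiğit et al. (2020) study several bidders whose values may be arbitrarily correlated, lie in $[0,1]$, and have means of at least $\mu$. Their main result for this *Markov ambiguity set* (Theorems 9 and 10) gives an optimal *highest-bidder-lottery* in closed form. It also shows that this lottery earns at least half of the optimal worst-case revenue. The proof takes eight lemmas. It checks feasibility in three regions, forms two Lagrangian duals, and evaluates both along a family of approximating densities.

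The closest subsequent work is by Che (2020), who also allows unequal means. He verifies a saddle point in which the seller runs a second price auction with a random reserve, and he proves optimality within a class of *competitive* Bayesian mechanisms. For equal means, his auction has the same revenue guarantee as the lottery but a different allocation rule. He observes that neither optimality result implies the other, and his theorem gives no bound outside the competitive class.

The contributions of this paper, all for the Markov ambiguity set, are as follows.

1. We write the lottery of Koçyiğit et al. as a random price offered to the highest bidder. Truthfulness is then immediate, and feasibility and the revenue guarantee take one calculation each.

2. We obtain optimality among highest-bidder-lotteries and the approximation guarantee from the same single-buyer identity. The factor 2 gets a plain explanation: against one fixed distribution, neither the highest bidder nor all his rivals together can be made to pay more in expectation than the lottery guarantees.

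3. Separately from this proof, we show that the factor 2 is approached along a sequence of instances with $I\to\infty$ and $\mu\to0$. To our knowledge this is new. We also rederive briefly two comparisons of Koçyiğit et al. between the lottery and second price auctions.

Several ingredients are borrowed. The lottery, its affine lower bound on revenue, and all statements of Theorem 1 are due to Koçyiğit et al. The adverse distribution is Che's, and it is also the weak limit of their densities. Lemma 1 is an instance of the envelope argument behind the optimality of posted prices (Myerson 1981, Riley and Zeckhauser 1983). Every step is proved below, and none of these results is assumed.

Related adverse distributions appear in Zhang (2022), where the marginal distributions are known, and in Bachrach et al. (2026), where expected order statistics are known. Anunrojwong (2027) shows that serving lower bidders can improve regret and ratio guarantees for independent, identically distributed values. Our tightness result quantifies a similar effect in the present model.

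Section 2 sets up the problem, and Section 3 contains the whole proof of the main theorem. Section 4 compares the lottery with other mechanisms, and Section 5 concludes. The appendix contains only the proofs for Section 4.

**Notation.** We write $\mathbf e$ for the vector of ones, $\delta_{\boldsymbol v}$ for the point mass at $\boldsymbol v$, and $\boldsymbol v_{-i}$ for $\boldsymbol v$ without its $i$th entry. Random variables carry tildes. Logarithms are natural, $x^+=\max\{x,0\}$, and $\log^+x=\log\max\{x,1\}$.

## 2. Problem Formulation and Preliminaries

Fix $I\ge2$ and $\mu\in(0,1)$. The Markov ambiguity set $\mathcal P$ consists of all distributions $\mathbb P$ on $[0,1]^I$ with $\mathbb E_{\mathbb P}[\tilde v_i]\ge\mu$ for every $i$.

A *mechanism* $(\boldsymbol q,\boldsymbol m)$ is a pair of bounded Borel maps from $[0,1]^I$ to $\mathbb R^I$ with $q_i\ge0$ and $\sum_iq_i\le1$. Given the bids $\boldsymbol v$, bidder $i$ wins with probability $q_i(\boldsymbol v)$ and pays $m_i(\boldsymbol v)$ in expectation. The worst-case expected revenue is
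$$R(\boldsymbol q,\boldsymbol m)=\inf_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\sum_i m_i(\tilde{\boldsymbol v})\Big].$$

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, for all $i$, $\boldsymbol v$ and $w\in[0,1]$,
$$v_iq_i(\boldsymbol v)-m_i(\boldsymbol v)\ \ge\ 0\qquad\text{and}\qquad v_iq_i(\boldsymbol v)-m_i(\boldsymbol v)\ \ge\ v_iq_i(w,\boldsymbol v_{-i})-m_i(w,\boldsymbol v_{-i}).\tag{1}$$

Koçyiğit et al. start from Knightian constraints, which require (1) only in expectation conditional on $\tilde v_i$, but under every $\mathbb P\in\mathcal P$. As they show, this defines the same class of mechanisms. To see why, fix $i$ and $\boldsymbol v$, and choose $c\in(\mu,1)$ with $c\ne v_i$. The distribution $(1-\mu/c)\,\delta_{\boldsymbol v}+(\mu/c)\,\delta_{c\mathbf e}$ belongs to $\mathcal P$. Under it, the event $\tilde v_i=v_i$ has positive probability and forces $\tilde{\boldsymbol v}=\boldsymbol v$, which yields (1). The converse follows by averaging.

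**Definition 2 (Highest-Bidder-Lottery).** Fix any Borel partition $\mathcal W^1,\dots,\mathcal W^I$ of $[0,1]^I$ with $v_i=\max_jv_j$ on $\mathcal W^i$. A truthful mechanism is a *highest-bidder-lottery* if each $q_i$ vanishes outside $\mathcal W^i$.

Our mechanisms are built from *posted prices*. At a posted price $p\ge0$, a bidder wins and pays $p$ if he bids above $p$. He gets and pays nothing if he bids below $p$, and either outcome is allowed if he bids exactly $p$. Bidding his value earns him $(v_i-p)^+$, and no bid earns more, so (1) holds. Moreover, $q_i$ is non-decreasing in $v_i$, and
$$m_i(\boldsymbol v)=v_iq_i(\boldsymbol v)-\int_0^{v_i}q_i(x,\boldsymbol v_{-i})\,\mathrm dx.\tag{2}$$
All three properties survive non-negative mixtures of prices, provided that the mixture depends only on $\boldsymbol v_{-i}$.

The upper bounds rest on the following fact about one buyer. For $r\in(0,1)$, the *equal-revenue distribution* has density $r/x^2$ on $(r,1)$ and an atom of mass $r$ at $1$. Its mean is $r(1-\log r)$.

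**Lemma 1.** *Let $q:[0,1]\to[0,1]$ and $m:[0,1]\to\mathbb R$ satisfy (1) for a single buyer, and let $\tilde x$ have the equal-revenue distribution. Then $\mathbb E[m(\tilde x)]\le r\,q(1)$.*

*Proof.* Set $u(x)=xq(x)-m(x)$. By (1), $u\ge0$ and $u(y)\ge u(x)+(y-x)q(x)$ for all $x,y$. Hence $u$ is Lipschitz and $u'=q$ almost everywhere. This gives $(u(x)/x)'=m(x)/x^2$ almost everywhere on $[r,1]$, and therefore
$$\mathbb E[m(\tilde x)]=r\,m(1)+r\int_r^1\frac{m(x)}{x^2}\,\mathrm dx=r\,m(1)+r\,u(1)-u(r)=r\,q(1)-u(r)\le r\,q(1).\qquad\square$$

## 3. The Optimal Highest-Bidder-Lottery

The function $r\mapsto r(I-\log r)$ increases continuously and strictly from $0$ to $I$ on $(0,1)$. We can thus define $r\in(0,1)$ and $\sigma>0$ by
$$r(I-\log r)=I\mu,\qquad \sigma=\frac1{I-1-\log r}.\tag{3}$$

Let $\boldsymbol v\in\mathcal W^i$, and write $s=\max_{j\ne i}v_j$ and $t=\max\{s,r\}$. The seller offers the good to bidder $i$ at a random price:

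- the price equals $s$ with probability $\sigma(I-r/t)$;
- the price has density $\sigma/p$ on $(t,1]$;
- with the remaining probability, no offer is made.

The sale takes place if the price is at most $v_i$. The resulting allocation and payment are
$$q_i^\star(\boldsymbol v)=\sigma\Big(I-\frac rt\Big)+\sigma\log^+\frac{v_i}t,\qquad m_i^\star(\boldsymbol v)=\sigma\Big(I-\frac rt\Big)s+\sigma(v_i-t)^+,\tag{4}$$
and all other bidders get and pay nothing.

**Theorem 1 (Koçyiğit et al. 2020).** *Let $I\ge2$ and $\mu\in(0,1)$, and let $\mathcal P$ be the Markov ambiguity set.*

*(i) The mechanism $(\boldsymbol q^\star,\boldsymbol m^\star)$ is a highest-bidder-lottery with $R(\boldsymbol q^\star,\boldsymbol m^\star)\ge r$.*

*(ii) Every highest-bidder-lottery satisfies $R(\boldsymbol q,\boldsymbol m)\le r$.*

*(iii) Every truthful mechanism satisfies $R(\boldsymbol q,\boldsymbol m)\le r(2-r)$.*

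*Hence $(\boldsymbol q^\star,\boldsymbol m^\star)$ is an optimal highest-bidder-lottery. Its worst-case expected revenue is $r$, which is at least the fraction $1/(2-r)>1/2$ of the optimum over all truthful mechanisms.*

*Proof.* As for (i), the price probabilities are non-negative because $t\ge r$. Their total is
$$\sigma\Big(I-\frac rt-\log t\Big)\le\sigma(I-1-\log r)=1,$$
since $r/t+\log t$ is non-decreasing for $t\ge r$. The price distribution depends only on $\boldsymbol v_{-i}$, and a bid above the price is automatically the unique highest bid. Each bidder therefore faces a mixture of posted prices, and the mechanism is truthful.

Since $t=s$ or $t=r$, we have $s(1-r/t)=t-r$. For $\boldsymbol v\in\mathcal W^i$, the revenue is thus
$$m_i^\star(\boldsymbol v)=\sigma\big[(I-1)s+t-r+(v_i-t)^+\big]\ \ge\ \sigma\big[(I-1)s+v_i-r\big]\ \ge\ \sigma\Big(\sum_jv_j-r\Big).\tag{5}$$
Under any $\mathbb P\in\mathcal P$, its expectation is at least $\sigma(I\mu-r)$, which equals $r$ by (3).

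As for (ii) and (iii), define $\mathbb P^\star$ as follows. Choose a bidder uniformly at random, give him the equal-revenue value $\tilde x$, and give every other bidder the value $r$. Each bidder has mean $[(I-1)r+r(1-\log r)]/I=\mu$, so $\mathbb P^\star\in\mathcal P$.

Fix a truthful mechanism and condition on bidder $i$ being chosen. Let $a=q_i(1,r\mathbf e_{-i})\le1$. By Lemma 1, bidder $i$ pays at most $ra$ in expectation. By the first inequality in (1), his rivals together pay at most $r$ times the probability that one of them wins.

In a highest-bidder-lottery this probability is zero, because $\tilde x>r$ almost surely. This proves (ii). In general it is at most $1-ra$, because $\tilde x=1$ with probability $r$, in which case bidder $i$ wins with probability $a$. The expected revenue is then at most
$$ra+r(1-ra)=r+r(1-r)a\le r(2-r),$$
which proves (iii). $\square$

Koçyiğit et al. express their Theorem 9 through the Lambert-W function and a semi-infinite linear program. The following corollary recovers that form.

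**Corollary 1.** *In the setting of Theorem 1, $\sigma=-(W_{-1}(-\mu Ie^{-I})+1)^{-1}$ and $r=e^{I-1-1/\sigma}$, where $W_{-1}$ is the lower branch of the Lambert-W function. For $\boldsymbol v\in\mathcal W^i$,*
$$q_i^\star(\boldsymbol v)=\begin{cases}\sigma\log(v_i/s)+I\sigma-\sigma r/s&\text{if }s\ge r,\\ \sigma\log v_i+1&\text{if }v_i\ge r>s,\\ (I-1)\sigma&\text{if }r>v_i.\end{cases}$$
*Moreover, $(\boldsymbol q^\star,\sigma\mathbf e,-\sigma r)$ attains the optimal value $r$ in*
$$\sup_{\boldsymbol q,\ \boldsymbol\tau\in\mathbb R^I_+,\ \lambda\in\mathbb R}\Big\{\lambda+\mu\sum_i\tau_i\ :\ \sum_im_i(\boldsymbol v)\ge\lambda+\sum_i\tau_iv_i\quad\forall\boldsymbol v\in[0,1]^I\Big\}.$$
*Here $\boldsymbol m$ is given by (2), and $\boldsymbol q$ ranges over the allocation rules in which each $q_i$ is non-decreasing in $v_i$ and vanishes outside $\mathcal W^i$.*

*Proof.* By (3), the number $z=\log r-I<-1$ satisfies $ze^z=-\mu Ie^{-I}$ and $\sigma=-1/(z+1)$. This gives the formulas for $\sigma$ and $r$, and the three cases follow from (4).

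The proposed triple is feasible by (2) and (5), and its value is $r$. Any feasible triple defines a highest-bidder-lottery. Indeed, under (2), truthful bidding yields $\int_0^{v_i}q_i(x,\boldsymbol v_{-i})\,\mathrm dx\ge0$, and it beats the bid $w$ by $\int_w^{v_i}[q_i(x,\boldsymbol v_{-i})-q_i(w,\boldsymbol v_{-i})]\,\mathrm dx\ge0$. Taking expectations in the constraint gives $\lambda+\mu\sum_i\tau_i\le R(\boldsymbol q,\boldsymbol m)$, which is at most $r$ by Theorem 1(ii). $\square$

## 4. Comparison with Other Mechanisms

The results of this section are not needed for Theorem 1.

### 4.1. Mechanisms that Serve Lower Bidders

The proof of Theorem 1(iii) lets the seller collect almost $r$ from the highest bidder and almost $r$ again from his rivals. This estimate may look generous, but its constant cannot be improved.

**Theorem 2.** *Let $k\ge2$ be an integer, $I=k^2$ and $\mu=2e^{-I}$. For the corresponding Markov ambiguity set, some truthful mechanism satisfies*
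$$R(\boldsymbol q,\boldsymbol m)\ \ge\ \frac{2-3/k^2}{1+3/k}\;r.$$
*Hence the fraction $1/2$ in Theorem 1 cannot be replaced by a larger constant that is independent of $I$ and $\mu$.*

The idea is to use the supply twice. When the leading bids are within a factor $I^2$ of each other, a random price with density $1/(Ip)$ sells only a small part of the good. The rest can then be shared among the $k$ highest bidders.

### 4.2. Second Price Auctions

Equation (3) also gives quick proofs of Theorem 11 and Proposition 17 of Koçyiğit et al.

**Proposition 1.** *Consider second price auctions with a deterministic reserve price under Markov ambiguity sets.*

*(i) For fixed $I\ge2$, the best worst-case expected revenue of such an auction is $o(r)$ as $\mu\downarrow0$.*

*(ii) Fix $\mu\in(0,1)$ and let $I\to\infty$. If such an auction with $N\ge I$ bidders matches the worst-case expected revenue of the optimal highest-bidder-lottery with $I$ bidders, then $N\ge(\kappa-o(1))I$, where $\kappa=(1-\mu)/(\mu\log(1/\mu))>1$.*

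## 5. Conclusion

For values in $[0,1]$ with a common lower bound on their means, the optimal highest-bidder-lottery is a random posted price. Its optimality and its factor-two guarantee follow from the pointwise inequality (5) and the single-buyer identity in Lemma 1. The factor is sharp uniformly over $I$ and $\mu$. We have not determined the optimal truthful mechanism for given $I$ and $\mu$, and Theorem 2 shows that it must in general serve bidders other than the highest.

## Appendix. Proofs

**Proof of Theorem 2.** Here (3) gives $r=e^{-I}$, so $\mu=2r$. Rank the bids as $v_{(1)}\ge\dots\ge v_{(I)}$, breaking ties by index, and put $S=\sum_jv_j$. Let $s_i$ be the largest and $p_i$ the $k$th largest entry of $\boldsymbol v_{-i}$. Ignoring the supply constraint for now, add up the following three rules.

- (A) The first-ranked bidder $i$ buys the quantity $1/k$ at the unit price $s_i$.
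- (B) Each bidder $i$ buys the quantity $\mathrm dp/(Ip)$ at every unit price $p$ with $\max\{s_i,r\}<p\le v_i$.
- (C) Each of the $k$ first-ranked bidders $i$ buys the quantity $1/k$ at the unit price $p_i$, provided that $s_i\le I^2p_i$.

Rule (C) is the $k$-unit auction of Vickrey (1961) with an extra condition on the rival bids. For the bidders it concerns, $p_i=v_{(k+1)}$. For fixed $\boldsymbol v_{-i}$, each rule is a non-negative mixture of posted prices, so their sum satisfies (1).

Put $t=\max\{v_{(2)},r\}\le v_{(2)}+r$. Rule (A) sells $1/k=k/I$, and rule (B) sells $\log^+(v_{(1)}/t)/I$. Together they earn
$$\frac{k\,v_{(2)}+(v_{(1)}-t)^+}{I}\ \ge\ \frac{v_{(1)}+(k-1)v_{(2)}-r}{I}\ \ge\ \frac1I\Big(\sum_{j\le k}v_{(j)}-r\Big).$$

*Case 1 ($v_{(1)}\le I^2v_{(k+1)}$).* Rule (C) sells one unit and earns $v_{(k+1)}\ge\frac1I\sum_{j>k}v_{(j)}$. Since $v_{(1)}\le I^2t$, rule (B) sells at most $\log(I^2)/I=4(\log k)/k^2\le2/k$.

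*Case 2 ($v_{(1)}>I^2v_{(k+1)}$).* Rule (C) can serve only the first-ranked bidder, so it sells at most $1/k$, and its revenue is non-negative. Rule (B) sells at most $\log(1/r)/I=1$. Moreover, $\sum_{j>k}v_{(j)}\le Iv_{(k+1)}\le S/I$.

In both cases the total quantity is at most $1+3/k$, and the total revenue is at least $[(1-1/I)S-r]/I$. Under any $\mathbb P\in\mathcal P$, the expected revenue is therefore at least
$$(1-1/I)\mu-r/I=(2-3/k^2)\,r.$$
Dividing all quantities and payments by $1+3/k$ gives the required truthful mechanism. The last assertion follows by letting $k\to\infty$. $\square$

**Proof of Proposition 1.** Let $p$ be the reserve price.

As for (i), assume $\mu\le1/I$. If $p>\mu$, the auction earns nothing under $\delta_{\mu\mathbf e}$. If $p\le\mu$, put mass $\mu$ on each unit vector and the remaining mass on $\mathbf 0$. The auction then earns $I\mu p\le I\mu^2$. By (3), $I\mu^2/r=r(I-\log r)^2/I$, which tends to $0$ because $r<\mu$.

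As for (ii), put $c=\mu-(1-\mu)/(N-1)$. For large $I$, we have $c\ge1/N$ for all $N\ge I$. If $p\le c$, give one uniformly chosen bidder the value $1$ and all others the value $c$. The revenue is then $c$. If $p>c$, put mass $1/N$ on $\mathbf e$ and the remaining mass on $c\mathbf e$. The expected revenue is then $1/N\le c$. Under both distributions every bidder has mean $\mu$.

Matching the lottery thus requires $c\ge r$, that is, $N-1\ge(1-\mu)/(\mu-r)$. By (3), $I(\mu-r)=r\log(1/r)\le1/e$. Hence $r\to\mu$ and $I(\mu-r)\to\mu\log(1/\mu)$, which gives the bound on $N$. Finally, $\kappa>1$ because $\log(1/\mu)<1/\mu-1$. $\square$
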